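\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ind}{\mathrel{\bot}}
\newcommand{\pa}[1]{{\bot}(#1)}
\newcommand{\fmodels}{\models_{\rm fin}}
\newcommand{\Att}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\home}{\mathrm{home}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\at}[1]{\textit{#1}}

\title{On Keys, Unary Inclusion Dependencies and Unary Independence Atoms over Finite Databases:\\ From Cycle Rules to Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite implication for keys and unary independence atoms is not finitely axiomatizable, and no decision procedure appears to have been known for it. We solve this problem, also in the presence of unary inclusion dependencies. Each dependency yields a linear inequality between logarithms of cardinalities. When the inequalities force one of them to be an equality, a converse of the dependency holds in every finite model. Our main theorem states that adding these converses reduces finite to unrestricted implication, and that it does so for every conclusion that is an embedded dependency or a containment between unions of conjunctive queries. Within the class, finite implication is thus axiomatized by a generalization of the cycle rules and decidable in polynomial time. It also encodes linear programming directly. Conjunctive query containment over finite databases is NP-complete under these dependencies. If unary functional dependencies or arbitrary independence atoms are admitted as premises, finite implication becomes undecidable.
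\end{abstract}

\section{Introduction}

A database system uses its integrity constraints to validate updates, to simplify queries and to answer queries over incomplete data. Each of these tasks asks whether a set $\Sigma$ of dependencies implies a statement $\sigma$. Stored databases are finite, so the relevant notion is finite implication. The standard tool, the chase, characterizes unrestricted implication, which also takes infinite databases into account. It is therefore a basic question which additional inferences finiteness permits.

For functional dependencies (FDs) and inclusion dependencies together, both notions are undecidable \cite{CV,Mitchell}. For FDs and unary inclusion dependencies (UINDs), Cosmadakis, Kanellakis and Vardi found a complete answer \cite{CKV}. Both $A\to B$ and $B\subseteq A$ say that column $A$ is at least as large as column $B$. A cycle of such comparisons can be reversed, and the resulting \emph{cycle rules} are all that finiteness adds. The same principle governs query answering in several description logics \cite{Rosati08,ILS}, and Amarilli and Benedikt proved that it governs query answering under FDs and UINDs \cite{AB}. For inclusion dependencies alone, and for joinless rules more generally, finiteness has no effect on query answering \cite{Rosati11,GM}.

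An independence atom (IA) $X\ind Y$ requires every value on $X$ to occur together with every value on $Y$, so it makes cardinalities multiply. Hannula, Kontinen and Link showed that the cycle rules still suffice for implication among IAs, UINDs and unary FDs (UFDs) \cite{HKL21}. They noted that this was only the second class known to them whose two implication problems differ while both are decidable in low-degree polynomial time. Their class has no composite keys, and composite keys cause trouble already with unary independence atoms (UIAs). For instance, if $A\ind B$ and $C\ind D$ hold and $BC$ and $AD$ are keys, then $AB$ is a key in every finite relation, but not in every infinite one. Examples of this kind rule out a finite axiomatization of finite implication \cite{HKL16}. To our knowledge, neither a complete axiomatization nor an algorithm has been given for this problem.

We settle the problem for keys, UINDs and UIAs together. This class covers all schemata in Boyce--Codd normal form with single-column foreign keys and pairwise independence constraints. Table~\ref{tab:overview} places it among its neighbours.

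\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
class & finite implication & rules due to finiteness\\
\midrule
FD+UIND & polynomial time \cite{CKV} & cycle rules\\
UFD+UIND+IA & polynomial time \cite{HKL21} & cycle rules\\
KEY+UIND+UIA & polynomial time (Theorem~\ref{thm:ptime}) & balance rule\\
KEY+UIND+IA & undecidable (Theorem~\ref{thm:undec}) & no effective system\\
KEY+UFD+UIND+UIA & undecidable (Theorem~\ref{thm:undec}) & no effective system\\
\bottomrule
\end{tabular}
\caption{Finite implication in the presence of unary inclusion dependencies}\label{tab:overview}
\end{table}

Our contributions are the following. The first three also hold when mutual independence of any number of single attributes is allowed.
\begin{enumerate}
\item We introduce the \emph{balance rule}, which extends the cycle rules from cycles to arbitrary cancelling sums of inequalities. Let $\Sigma$ be a set of keys, UINDs and UIAs, and let $\Sigma^*$ be its closure under this rule. We prove that
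\[\Sigma\fmodels\sigma\quad\Longleftrightarrow\quad\Sigma^*\models\sigma\]
whenever $\sigma$ is an embedded dependency, a containment between unions of conjunctive queries, or an instance of open-world answering of such queries (Theorem~\ref{thm:main}).
\item We obtain a complete axiomatization and a polynomial-time algorithm for finite implication in this class. The algorithm uses linear programming. Conversely, the feasibility of any linear program translates into a finite implication problem with linearly many dependencies.
\item We show that containment and open-world answering of conjunctive queries under these dependencies are NP-complete over finite databases.
\item We deduce from a theorem of K\"uhne and Yashfe \cite{KY} that a single key makes finite implication undecidable when it is added to UIND+IA or to UFD+UIND+UIA. With \cite{CKV,HKL21}, this determines the decidability of finite implication for every class that combines UINDs with some of KEY, UFD, FD, UIA and IA.
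\end{enumerate}

Linear inequalities between cardinalities have long been used to test finite satisfiability of conceptual schemata \cite{LN}, and inequalities between their logarithms underlie size bounds for joins \cite{AGM}. The soundness of our rule is in this tradition and is easy. The work lies in completeness. The finite models of our dependencies can be exact combinatorial designs, and we must find such a design that contains given tuples and has no unwanted match of a given query.

\textbf{Organization.} Section~\ref{sec:show} gives examples, and Section~\ref{sec:prelim} defines the dependencies and the balance rule. Section~\ref{sec:unr} treats unrestricted implication. Section~\ref{sec:fin} constructs finite models and proves the main theorem. Section~\ref{sec:comp} contains the complexity results, and Section~\ref{sec:concl} lists open questions.

\section{Motivating Showcases}\label{sec:show}

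\subsection{Integrity management}

A clinical study stores its treatments in $\textsc{Trial}=\{\at{patient},\at{drug},\at{week}\}$ and its quality checks in $\textsc{Audit}=\{\at{a\_drug},\at{a\_week}\}$. The following rules apply.
\begin{itemize}
\item Every patient receives every drug: $\at{patient}\ind\at{drug}$.
\item A patient receives at most one drug per week: $\{\at{patient},\at{week}\}$ is a key.
\item No drug is audited twice: $\at{a\_drug}$ is a key.
\item Every week has an audit, and only drugs of the study are audited: $\at{week}\subseteq\at{a\_week}$ and $\at{a\_drug}\subseteq\at{drug}$.
\end{itemize}
The unary dependencies form no non-trivial cycle. Nevertheless, counting values and tuples gives
\begin{gather*}
|\at{patient}|\cdot|\at{drug}|\le|\textsc{Trial}|\le|\at{patient}|\cdot|\at{week}|,\\
|\at{week}|\le|\at{a\_week}|\le|\textsc{Audit}|\le|\at{a\_drug}|\le|\at{drug}|.
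\end{gather*}
In a finite database all of these are equalities. Hence $\{\at{patient},\at{drug}\}$ is a key. An update that gives a patient the same drug twice should be rejected, since no finite number of further insertions can restore the constraints.

\subsection{Query optimization}

The same equalities give $\at{patient}\ind\at{week}$ and $\at{a\_week}\subseteq\at{week}$. Consider the query for all pairs $(p,d)$ such that patient $p$ was treated in the week in which drug $d$ was audited. Over finite databases its join condition is redundant: the answer is the product of the columns $\at{patient}$ and $\at{a\_drug}$. The chase with the declared constraints does not justify this rewriting. By Theorem~\ref{thm:main}, the chase with $\Sigma^*$ justifies every equivalence of conjunctive queries that holds over the finite models.

\subsection{Completion of partial data}

Suppose that a relation has three equal columns, and that every two of them are independent and form a key. Its finite instances are the Latin squares. With more columns one obtains mutually orthogonal Latin squares. Even the question whether given tuples extend to a finite model thus includes the embedding theorems of Evans and Lindner \cite{Evans,Lindner}. This is why our models are built from linear codes.

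\section{Preliminaries}\label{sec:prelim}

A \emph{database schema} is a finite family of pairwise disjoint, finite, non-empty sets of attributes, called \emph{relation schemata}. We write $\Att$ for their union. All attributes share one infinite domain. A \emph{database} $I$ has a relation $I_R$ over each relation schema $R$. As in \cite{HKL21}, relations are non-empty. We regard $I$ as the set of all its tuples, write $I[X]$ for the projection of $I_R$ on $X\subseteq R$, and call $I[A]$ a \emph{column}. For a set $S$ of tuples, $\dom(S)$ is the set of its values. A \emph{homomorphism} $S\to S'$ is a map $h$ on $\dom(S)$ with $h\circ t\in S'$ for all $t\in S$.

Let $K,X,Y\subseteq R$. The FD $X\to Y$ holds if tuples that agree on $X$ agree on $Y$. It is a UFD if $|X|,|Y|\le1$, and an FD $K\to R$ is a \emph{key}. For $A,B\in\Att$, the UIND $A\subseteq B$ holds if $I[A]\subseteq I[B]$. The IA $X\ind Y$ holds if for all $t,t'\in I_R$ some tuple agrees with $t$ on $X$ and with $t'$ on $Y$. A UIA has the form $A\ind B$. The \emph{constancy atom} (CA) $A\ind A$ says that $|I[A]|=1$. The \emph{product atom} (PA) $\pa{X}$ holds if $I[X]$ is the Cartesian product of the columns $I[A]$, $A\in X$. For $A\ne B$, the UIA $A\ind B$ is the PA $\pa{\{A,B\}}$.

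Let $\K$ be the class of all keys, UINDs, CAs and PAs. It contains KEY+UIND+UIA. Sets $\Sigma\subseteq\K$ are finite, and we assume that they contain the trivial dependencies $R\to R$ and $\pa{A}$ for all $R$ and $A$.

A \emph{containment statement} is a sentence $\forall\vec x\,(\varphi(\vec x)\to\psi(\vec x))$, evaluated over the values of the database. Here $\varphi$ is quantifier-free, and $\psi$ is a disjunction of conjunctive queries. These may contain equalities, and their quantified variables occur in relational atoms. The statement is \emph{conjunctive} if $\varphi$ is a conjunction of inequalities $x\neq y$ and of relational atoms that mention all of $\vec x$. Embedded dependencies, including all of the above, are conjunctive containment statements. A containment between unions of conjunctive queries is a conjunction of such statements. Open-world query answering is the case in which $\varphi$ describes the known tuples. We write $\Sigma\models\sigma$ if all models of $\Sigma$ satisfy $\sigma$, and $\Sigma\fmodels\sigma$ if all finite ones do.

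\textbf{Axiomatization.} Introduce a real unknown $w(A)$ for each attribute and $\rho(R)$ for each relation schema, and abbreviate $\sum_{A\in X}w(A)$ by $w(X)$. The system $L(\Sigma)$ consists of the inequalities $0\le w(A)$ and of those that Table~\ref{tab:ineq} assigns to the members of $\Sigma$.

\begin{table}[h]
\centering
\begin{tabular}{ccc}
\toprule
dependency & inequality & converse\\
\midrule
none & $0\le w(A)$ & $A\ind A$\\
$A\ind A$ & $w(A)\le 0$ & none\\
$A\subseteq B$ & $w(A)\le w(B)$ & $B\subseteq A$\\
$\pa{X}$, where $X\subseteq R$ & $w(X)\le\rho(R)$ & $X\to R$\\
$K\to R$ & $\rho(R)\le w(K)$ & $\pa{K}$\\
\bottomrule
\end{tabular}
\caption{Inequalities and their converses}\label{tab:ineq}
\end{table}

A finite list of such inequalities, with repetitions allowed, is \emph{balanced} if each unknown occurs equally often on the left and on the right. The \emph{balance rule} takes the dependencies of a balanced list as premises and infers all its converses. The first showcase is an instance of this rule.

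An inequality of $L(\Sigma)$ is \emph{tight} if all solutions of $L(\Sigma)$ satisfy it with equality. By Farkas' lemma, this happens exactly when its reverse is a non-negative rational combination of inequalities of $L(\Sigma)$, that is, when it belongs to a balanced list.

\begin{definition}
The set $\Sigma^*$ consists of $\Sigma$ and the converses of the tight inequalities of $L(\Sigma)$.
\end{definition}

The systems $L(\Sigma)$ and $L(\Sigma^*)$ have the same solutions, so $\Sigma^*$ is the closure of $\Sigma$ under the balance rule.

\begin{theorem}\label{thm:sound}
Every finite model of $\Sigma\subseteq\K$ satisfies $\Sigma^*$.
\end{theorem}
\begin{proof}
If $I$ is a finite model, then $w(A)=\log|I[A]|$ and $\rho(R)=\log|I_R|$ solve $L(\Sigma)$. Equality in the first row of Table~\ref{tab:ineq} gives $|I[A]|=1$. In the last three rows it gives $I[A]=I[B]$, $|I[X]|=|I_R|$ and $|I[K]|=\prod_{A\in K}|I[A]|$, respectively.
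\end{proof}

\section{Unrestricted Implication}\label{sec:unr}

In the unrestricted case our dependencies interact only through constant columns. This is essentially known \cite{HKL16,CKV}, and the argument is the usual one for a chase that never violates a key \cite{CLR}. We record it in the form needed later.

Given $\Sigma\subseteq\K$, let $Z$ be the set of all $A$ with $A\ind A\in\Sigma$, and let $\sqsubseteq$ be the reflexive and transitive closure of the UINDs of $\Sigma$. We call $W\subseteq R$
\begin{itemize}
\item \emph{independent} if $W\setminus Z\subseteq X$ for some $\pa{X}\in\Sigma$;
\item a \emph{superkey} if $K\setminus Z\subseteq W$ for some $K\to R\in\Sigma$.
\end{itemize}

\begin{definition}
The set $\Sigma$ is \emph{normal} if the following hold.
\begin{enumerate}[label=\textup{(N\arabic*)},leftmargin=3em]
\item If $A\sqsubseteq B$ and $B\in Z$, then $A\in Z$ and $B\sqsubseteq A$.
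\item If $K\to R$ and $\pa{X}$ are in $\Sigma$ and $K\setminus Z\subseteq X\subseteq R$, then $X\setminus K\subseteq Z$.
\end{enumerate}
\end{definition}

The CAs and UINDs demanded here are implied by $\Sigma$. For (N2), let $A\in X\setminus K$. Any two values of $A$ occur in tuples that agree on $X\setminus\{A\}$, hence on $K$, so the values are equal. Adding the missing dependencies therefore turns any $\Sigma$ into an equivalent normal set in polynomial time.

Let $\Sigma$ be normal. A \emph{seed} is a finite database $D$ that satisfies the keys, the CAs, and the UINDs between attributes of $Z$. Let $z_A$ be its only value in column $A\in Z$. The \emph{chase} $D^\infty$ results from applying the following step fairly. If a UIND $A\subseteq B$ or a PA $\pa{X}$ demands a missing value on $X$, where $X=\{B\}$ in the first case, add a tuple with this value on $X$. Its other attributes $C$ receive $z_C$ if $C\in Z$, and distinct fresh values otherwise.

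\begin{lemma}\label{lem:chase}
Let $\Sigma$ be normal and $D$ a seed. Then $D^\infty\models\Sigma$, and every homomorphism from $D$ to a model of $\Sigma$ extends to $D^\infty$. A value lies in $D^\infty[B]$ iff it lies in $D[A]$, or was created in column $A$, for some $A\sqsubseteq B$.
\end{lemma}
\begin{proof}
By (N1), no step changes a column of $Z$. Suppose that an added tuple agrees with an earlier one on a key $K$. Then $K$ carries no fresh value, so $K\setminus Z\subseteq X$. By (N2) we have $X\subseteq K\cup Z$. The two tuples thus agree on $X$, and the value was not missing. Hence the keys remain satisfied, and fairness gives the UINDs and PAs. The other claims follow by induction on the steps.
\end{proof}

\begin{theorem}\label{thm:unr}
Let $\Sigma\subseteq\K$ be normal. Then
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Sigma\models A\subseteq B$ iff $A\sqsubseteq B$;
\item $\Sigma\models X\to A$ iff $A\in X\cup Z$ or $X$ is a superkey;
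\item $\Sigma\models\pa{X}$ iff $X$ is independent;
\item $\Sigma\models X\ind Y$ iff $X\subseteq Z$, or $Y\subseteq Z$, or $X\cap Y\subseteq Z$ and $X\cup Y$ is independent.
\end{enumerate}
\end{theorem}
\begin{proof}
The conditions are clearly sufficient. If the condition in (ii) fails, chase a seed whose relation over $R$ consists of two tuples that agree exactly on $X\cup(Z\cap R)$.

For the other items, form a seed $D$ with $|\Att|+1$ rows per relation. All entries are distinct, except that each $A\in Z$ has a single value $z_A$, with $z_A=z_B$ iff $A\sqsubseteq B$. Lemma~\ref{lem:chase} gives (i). A tuple added by the chase carries values of $D$ only on an independent set. If $X$ is not independent, then $|X\setminus Z|\ge2$, and values for $X$ taken from pairwise different rows of $D$ occur together in no tuple of $D^\infty$. This gives (iii). For (iv), suppose that $D^\infty\models X\ind Y$ and $X,Y\not\subseteq Z$. The columns of $X\cap Y$ are constant, so $X\cap Y\subseteq Z$. A witness for two different rows of $D$ is not in $D$, so $X\cup Y$ is independent.
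\end{proof}

\section{Finite Implication}\label{sec:fin}

Fix $\Sigma\subseteq\K$. In this section $Z$, $\sqsubseteq$, independent sets and superkeys refer to $\Sigma^*$. We first turn a solution of $L(\Sigma)$ into linear codes. With them we embed any finite part of a model of $\Sigma^*$ into a finite model. We then pass to larger finite models until the unwanted query matches have disappeared.

\subsection{Weights and Codes}

Each inequality that is not tight is strict in some rational solution. Adding these solutions and scaling, we obtain an integer solution $(w,\rho)$ in which only the tight inequalities are equalities. By the definition of $\Sigma^*$ it has the following properties.
\begin{enumerate}[label=(W\arabic*),leftmargin=3.2em]
\item $w(A)=0$ iff $A\in Z$.
\item If $A\sqsubseteq B$, then $w(A)\le w(B)$, with equality only if $B\sqsubseteq A$.
\item If $\pa{X}\in\Sigma^*$, then $w(X)\le\rho(R)$, with equality only if $X\to R\in\Sigma^*$.
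\item If $K\to R\in\Sigma^*$, then $\rho(R)\le w(K)$, with equality only if $\pa{K}\in\Sigma^*$.
\end{enumerate}
In particular, $\Sigma^*$ is normal. Condition (N1) follows from (W1) and (W2). In (N2) we have $\rho(R)+w(X\setminus K)\le w(X)\le\rho(R)$.

Let $\F$ be a finite field. A \emph{code} over $R$ is a subspace $C$ of $\prod_{A\in R}\F^{w(A)}$. It is a relation in which attribute $A$ owns $w(A)$ coordinates.

\begin{lemma}\label{lem:code}
After replacing $(w,\rho)$ by a positive integer multiple, there are a field $\F$ of prime order $q\ge\max\{3,|\Att|\}$ and, for each $R$, a code $C_R$ with the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $W$ is independent, then $C_R$ projects onto $\prod_{A\in W}\F^{w(A)}$.
\item If $W$ is a superkey, then the projection of $C_R$ on $W$ is injective.
\item If $W$ is not a superkey, then some non-zero $c\in C_R$ vanishes on $W$.
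\item If $W\subseteq R\setminus Z$ is not independent, then there are non-zero linear forms $\lambda_A$ on $\F^{w(A)}$, one for each $A\in W$, with $\sum_{A\in W}\lambda_A(c(A))=0$ for all $c\in C_R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Attributes of $Z$ own no coordinates, so it suffices to check (a) and (b) for the PAs $\pa{X}$ and the keys $K\to R$ of $\Sigma^*$. Let $q$ be large.

Let $m\ge1$, fix a non-zero linear form $y_0$ on $\F^m$, and divide the coordinates into \emph{inner} and \emph{outer} ones. We choose a vector $g_i\in\F^m$ for each coordinate $i$. First choose the inner vectors in general position within $\ker y_0$. Then choose each outer vector outside $\ker y_0$ and outside all proper subspaces spanned by earlier vectors. This ensures the following.
\begin{itemize}
\item[($*$)] At most $m$ of the vectors are linearly independent, unless they are $m$ inner vectors. At least $m$ of the vectors span $\F^m$, provided that one of them is outer.
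\end{itemize}

Suppose that $W$ is not a superkey. Then $R\setminus Z\not\subseteq W$, so $m=\rho(R)$ is positive. Let the coordinates of $W$ be the inner ones, and take the code of all $(y(g_i))_i$, where $y$ ranges over the linear forms on $\F^m$. The set $X$ owns at most $m$ vectors. If these were $m$ inner vectors, then $X\setminus Z\subseteq W$, and (W3) would make $W$ a superkey. So they are linearly independent, which gives (a). The set $K$ owns at least $m$ vectors, and one is outer because $K\setminus Z\not\subseteq W$. So they span $\F^m$, which gives (b). The form $y_0$ yields (c) for $W$.

Suppose that $W\subseteq R\setminus Z$ is not independent. By (W4) for the key $R\to R$, the number $m=w(R)-\rho(R)$ is positive. Let the coordinates of $W$ be the outer ones, and take the code of all $c$ with $\sum_ic_ig_i=0$. The set $R\setminus X$ owns at least $m$ vectors, and one is outer because $W\not\subseteq X$. So they span $\F^m$, and every value on $X$ extends to a codeword. The set $R\setminus K$ owns at most $m$ vectors. If these were $m$ inner vectors, then $W\subseteq K$, and (W4) would make $W$ independent. So they are linearly independent, and only the zero codeword vanishes on $K$. Applying $y_0$ to $\sum_ic_ig_i=0$ yields (d) for $W$.

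Let $C_R$ be the direct sum of all these codes. It satisfies (a) and (b), and it inherits each instance of (c) and (d) from a summand. To give all $R$ the same number of summands, add copies of the code $\{(y(g_i))_i\}$ with all $g_i$ in general position in $\F^{\rho(R)}$, which satisfies (a) and (b). The weights are multiplied by this common number.
\end{proof}

From now on $w$, $q$ and the codes are fixed. The next lemma provides names for values in a way that respects the UINDs.

\begin{lemma}\label{lem:names}
Let $n\ge1$, and let $U\subseteq\Att$ be upward closed under $\sqsubseteq$. Let $(P_A)_{A\in U}$ be sets of values that increase along $\sqsubseteq$, with $|P_A|=1$ for $A\in Z$ and $|P_A|\le q^{n-1}$ otherwise. By adding fresh values, they can be extended to sets $F_A$ of size $q^{nw(A)}$ that increase along $\sqsubseteq$. Moreover, for each fresh value there is an $H\in U\setminus Z$ such that the value lies exactly in the sets $F_B$ with $H\sqsubseteq B$.
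\end{lemma}
\begin{proof}
Put $F_A=P_A$ for $A\in Z$. Treat the other attributes by increasing weight, giving $\sqsubseteq$-equivalent attributes the same set. By (W2), the union of $P_A$ and the sets of the attributes strictly below $A$ has at most $|\Att|\,q^{nw(A)-1}\le q^{nw(A)}$ elements. Fill it up with fresh values, and take $H=A$ for these.
\end{proof}

\subsection{Finite Models Containing Given Tuples}

Fix a model $I$ of $\Sigma^*$ and a finite database $D\subseteq I$. We call the values in $\dom(D)$ \emph{old} and all others \emph{new}.

\begin{definition}
A set $S$ of tuples is \emph{sorted} if each old value occurs in $S$ only in columns in which it occurs in $I$, and each new value $v$ of $S$ comes with an attribute $\home(v)\notin Z$ and occurs only in columns $B$ with $\home(v)\sqsubseteq B$. A \emph{completion} is a finite sorted model $Q\supseteq D$ of $\Sigma^*$ with $v\in Q[\home(v)]$ for all its new values $v$.
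\end{definition}

We obtain a first completion by replacing subcodes of a linear code by translates. This switching idea has been used to embed partial Latin squares and to embed codes into MDS codes \cite{DGY,Potapov}. Here the columns have different sizes, and keys need not be independent.

\begin{lemma}\label{lem:embed}
A completion exists.
\end{lemma}
\begin{proof}
Let $E=\F^n$ with $n$ large, and fix $R$. Call a linear form that vanishes on $C_R$ a \emph{check}. A check can be evaluated on tuples whose coordinates lie in any $\F$-vector space $L$. Let $C(L)$ be the set of tuples in $\prod_{A\in R}L^{w(A)}$ on which all checks vanish. A choice of basis shows that $C(L)$ is a direct sum of $\dim L$ copies of $C_R$. So it satisfies (a) and (b), with $L$ in place of $\F$.

For each $A\in R$, identify each $a\in D[A]$ with a list of $w(A)$ basis vectors of $E$, using no basis vector twice. This is injective, also for $A\in Z$, where $|D[A]|=1$. For $t\in D_R$, let $L_t\subseteq E$ be the subspace of the values of all checks at $t$. Let $B_t$ be the set of tuples that are congruent to $t$ modulo $L_t$ in every coordinate. Define
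\[
r=\Bigl(C(E)\setminus\bigcup_{t\in D_R}B_t\Bigr)\ \cup\ \bigcup_{t\in D_R}\bigl(t+C(L_t)\bigr).
\]
Clearly $D_R\subseteq r$.

Let $X$ be independent and $x\in\prod_{A\in X}E^{w(A)}$. Choose $c\in C(E)$ with $c[X]=x$. If $c\notin r$, then $c\in B_t$ for some $t$. The coordinates of $x-t[X]$ then lie in $L_t$, so some tuple of $t+C(L_t)$ has the value $x$ on $X$. Hence $r[A]=E^{w(A)}$ for all $A$, and $r$ satisfies the PAs and CAs.

Let $K\to R\in\Sigma^*$. Distinct tuples of $C(E)$, or of one set $t+C(L_t)$, differ on $K$ by (b). Suppose that $c\in C(E)$ agrees on $K$ with a tuple of $t+C(L_t)$. Modulo $L_t$, the tuples $c$ and $t$ belong to $C(E/L_t)$ and agree on $K$. Thus they are congruent, and $c\in B_t$ was removed from the first part of $r$.

It remains to compare $u\in t+C(L_t)$ with $u'\in t'+C(L_{t'})$ for $t\ne t'$. The set $W$ on which $t$ and $t'$ agree is not a superkey, because $I\models\Sigma^*$. By (c), some non-zero $c\in C_R$ vanishes on $W$. The coordinates of $t$ and $t'$ are basis vectors that are shared only on $W$. So there is a linear map $f\colon E\to\F$ with $f(t)=c$ and $f(t')=0$, coordinate by coordinate. As $f$ commutes with checks, it vanishes on $L_t$ and $L_{t'}$. Therefore $f(u)=c$ and $f(u')=0$. By (b), $c$ does not vanish on $K$, so $u$ and $u'$ differ on $K$.

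Do this for every $R$ with the same $n$, and apply Lemma~\ref{lem:names} to $U=\Att$ and $P_A=\dom(D)\cap I[A]$. Rename each column by a bijection $E^{w(A)}\to F_A$ that gives the members of $D[A]$ their names back. This preserves keys, PAs and CAs, and it establishes the UINDs. Lemma~\ref{lem:names} supplies the homes.
\end{proof}

\subsection{Removing Unwanted Query Matches}

A completion usually matches queries that $I$ does not match. We isolate the reason for this.

\begin{definition}
Let $S$ be sorted, and let $t\in S$ be a tuple over $R$. For $A\in R$, the position $(t,A)$ is \emph{loose} in $S$ if $t(A)$ is new, $A\sqsubseteq\home(t(A))$, and $t(A)$ occurs at no other position of $S$. Let $T_S(t)$ be the set of all $A\in R\setminus Z$ for which $(t,A)$ is not loose. A \emph{knot} is a finite non-empty sorted set $S$, disjoint from $D$, such that $T_S(t)$ is independent for no $t\in S$.
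\end{definition}

\begin{lemma}\label{lem:peel}
If a finite sorted set $S$ contains no knot, then there is a homomorphism $S\to I$ that fixes the old values.
\end{lemma}
\begin{proof}
Tuples of $D$ are mapped to themselves, so assume $S\cap D=\emptyset$. By induction on $|S|$ we find such a homomorphism $h$ with the additional property that $h(v)\in I[\home(v)]$ for all new $v$.

If $S\neq\emptyset$, then $T_S(t)$ is independent for some $t\in S$. Take $h$ for $S\setminus\{t\}$. Extend it to the values at the non-loose positions of $t$ where it is undefined: fix old values, and send a new value $v$ to any member of $I[\home(v)]$. As $S$ is sorted and $I$ satisfies the UINDs, $h(t(A))\in I[A]$ holds at every non-loose position. The attributes of these positions lie in $T_S(t)\cup Z$, so they form an independent set. Hence some $t'\in I$ agrees with $h\circ t$ on all of them. At each loose position put $h(t(A))=t'(A)$. This causes no conflict, because $t(A)$ occurs nowhere else, and $t'(A)\in I[\home(t(A))]$ holds because $A\sqsubseteq\home(t(A))$.
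\end{proof}

Let $\pi\colon Q'\to Q$ be a homomorphism between completions that fixes the old values. We call $\pi$ \emph{rigid} on $S'\subseteq Q'$ if it is injective on $\dom(S')$, and it maps each new $v\in\dom(S')$ to a new value that occurs in the same columns of $Q$ as $v$ does in $Q'$.

The next lemma is the central step. It replaces each tuple by a copy of a code, as in the classical product constructions for Latin squares. The copies are attached so that a rigid preimage of a knot would solve linear equations whose sum is $0=1$, in the manner of Tseitin's formulas \cite{Tseitin}.

\begin{lemma}\label{lem:untie}
For every completion $Q$ there are a completion $Q'$ and a homomorphism $\pi\colon Q'\to Q$, fixing the old values, such that $\pi(S')$ contains no knot whenever $\pi$ is rigid on $S'\subseteq Q'$.
\end{lemma}
\begin{proof}
Let $S_1,\dots,S_n$ be all knots contained in $Q$. If there are none, take $Q'=Q$.

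\emph{Coefficients.} Fix $j\le n$. For $t\in S_j$, apply Lemma~\ref{lem:code}(d) to $T_{S_j}(t)$ to obtain non-zero forms $\lambda^j_{t,A}$ for $A\in T_{S_j}(t)$. To each non-loose position $(t,A)$ of $S_j$ that holds a new value $v$ we assign a scalar $\mu^j_{t,A}$ as follows.
\begin{itemize}
\item If $v$ occurs at two or more positions of $S_j$, give these positions non-zero scalars with sum $0$. This is possible since $q\ge3$.
\item If $v$ occurs only at $(t,A)$, put $\mu^j_{t,A}=0$. Here $A\not\sqsubseteq\home(v)$, so $w(\home(v))<w(A)$ by (W2).
\end{itemize}
In both cases there is an injective linear map $\iota^j_{t,A}\colon\F^{w(\home(v))}\to\F^{w(A)}$ with
\begin{equation}\label{eq:iota}
\lambda^j_{t,A}\bigl(\iota^j_{t,A}(x)\bigr)=\mu^j_{t,A}\,x_1\quad\text{for all }x.
\end{equation}
In the first case, send the first basis vector to a vector on which $\lambda^j_{t,A}$ takes the value $\mu^j_{t,A}$, and send the others to linearly independent vectors of its kernel. In the second case, embed the whole space into the kernel. For all other positions of $Q$ that hold a new value, let $\iota^j_{t,A}$ be an arbitrary injection between the corresponding spaces.

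Choose one tuple $t_j\in S_j$. For $t\in Q_R$ with $t\ne t_j$, put $C^j_t=C_R$. For $t=t_j$, let $C^j_t$ be a translate of $C_R$ on which $\sum_{A\in T_{S_j}(t)}\lambda^j_{t,A}(c(A))$ equals $1$. It exists because the empty set is independent, so that $T_{S_j}(t)\ne\emptyset$. Translates retain (a) and (b).

\emph{Values.} For each $v\in\dom(Q)$, apply Lemma~\ref{lem:names} to $U=\{A: v\in Q[A]\}$, with $P_A=\{v\}$ if $v$ is old and $P_A=\emptyset$ otherwise. This gives sets $F_{v,A}$ of size $q^{nw(A)}$, which we take disjoint for different $v$. Let $\pi$ map $F_{v,A}$ to $v$. For new $v$, fix an identification of $F_{v,\home(v)}$ with $(\F^{w(\home(v))})^n$.

For each position $(t,A)$ of $Q$, with $v=t(A)$, choose a bijection
\[\beta_{t,A}=(\beta^1_{t,A},\dots,\beta^n_{t,A})\colon F_{v,A}\to(\F^{w(A)})^n\]
subject to the following. If $v$ is old, then $\beta_{t,A}(v)=0$. If $v$ is new, then $\beta^j_{t,A}(x^1,\dots,x^n)=\iota^j_{t,A}(x^j)$ on the subset $F_{v,\home(v)}$ of $F_{v,A}$. In either case we are extending an injection between sets of equal size.

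\emph{Tuples.} For each $t\in Q_R$, let $Q'_R$ contain all $u\in\prod_{A\in R}F_{t(A),A}$ such that
\[\bigl(\beta^j_{t,A}(u(A))\bigr)_{A\in R}\in C^j_t\qquad\text{for } j=1,\dots,n.\]
Then $\pi$ is a homomorphism. By (a), $Q'[A]$ is the union of the sets $F_{v,A}$ with $v\in Q[A]$. So $Q'$ satisfies the UINDs and CAs, and it is sorted with the homes from Lemma~\ref{lem:names}. If two tuples of $Q'$ agree on a key, then they have the same image $t$ in $Q$, and they are equal by (b). Let $\pa{X}\in\Sigma^*$ and $x_A\in Q'[A]$ for $A\in X$. Some $t\in Q$ has $t(A)=\pi(x_A)$ for all $A\in X$, and by (a) some preimage of $t$ has the values $x_A$. Finally, a tuple $t\in D$ lies in no knot, so each $C^j_t$ contains $0$, and $t\in Q'$. Thus $Q'$ is a completion.

\emph{Knots.} Suppose that $\pi$ is rigid on $S'$ and $S_j\subseteq\pi(S')$. Each value $v$ of $S_j$ has a unique preimage $v'$ in $\dom(S')$. If $v$ is old, then $v'=v$. If $v$ is new, then $v'$ occurs in column $\home(v)$ of $Q'$. Hence $v'=(x^1,\dots,x^n)\in F_{v,\home(v)}$, and we let $\xi_v$ be the first coordinate of $x^j$.

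The preimage in $S'$ of a tuple $t\in S_j$ satisfies the condition for $C^j_t$. By \eqref{eq:iota}, and since old values contribute $0$,
\[
\sum_{A\in T_{S_j}(t),\ t(A)\text{ new}}\mu^j_{t,A}\,\xi_{t(A)}=
\begin{cases}1&\text{if }t=t_j,\\0&\text{otherwise.}\end{cases}
\]
Add these equations over $t\in S_j$. The coefficients of each $\xi_v$ sum to $0$, so we obtain $0=1$, a contradiction.
\end{proof}

The new completion has knots of its own. However, a small set of tuples cannot avoid rigidity for many rounds.

\begin{lemma}\label{lem:approx}
For every $k$ there is a finite model $J\supseteq D$ of $\Sigma^*$ such that every $S\subseteq J$ with at most $k$ values has a homomorphism to $I$ that fixes the old values.
\end{lemma}
\begin{proof}
Let $m>k(k+1+|\Att|)$. Lemmas~\ref{lem:embed} and~\ref{lem:untie} give completions and homomorphisms $Q_m\to Q_{m-1}\to\dots\to Q_0$. Put $J=Q_m$, and let $S\subseteq J$ have at most $k$ values. Write $S^{(i)}$ and $v^{(i)}$ for the images of $S$ and of $v\in\dom(S)$ in $Q_i$. Consider the assertions
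\[u^{(i)}=v^{(i)},\qquad v^{(i)}\text{ is old},\qquad v^{(i)}\in Q_i[A]\]
for $u,v\in\dom(S)$ and $A\in\Att$. There are fewer than $m$ of them, and one that is true for $i$ stays true for $i-1$. So for some $i\geq 1$ none of them changes between $i$ and $i-1$. Then $Q_i\to Q_{i-1}$ is rigid on $S^{(i)}$, and $S^{(i-1)}$ contains no knot. Compose $S\to S^{(i-1)}$ with the homomorphism of Lemma~\ref{lem:peel}.
\end{proof}

\subsection{Completeness of the Balance Rule}

\begin{theorem}\label{thm:main}
Let $\Sigma$ be a finite set of keys, UINDs, CAs and PAs, and let $\sigma$ be a containment statement. Then $\Sigma\fmodels\sigma$ if and only if $\Sigma^*\models\sigma$.
\end{theorem}
\begin{proof}
The direction from right to left follows from Theorem~\ref{thm:sound}. For the other, let $\sigma$ be $\forall\vec x(\varphi\to\psi)$, and let $I$ be a model of $\Sigma^*$ in which $\varphi(\vec a)$ holds and $\psi(\vec a)$ fails. Choose a finite database $D\subseteq I$ that contains the values $\vec a$ and all tuples of $I$ over $\dom(D)$. Apply Lemma~\ref{lem:approx} with $k$ at least $|\Att|$ and at least the number of variables of $\sigma$.

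A tuple of $J$ over $\dom(D)$ is mapped to itself, so it lies in $I$. Thus $I$ and $J$ have the same tuples over $\dom(D)$, and $\varphi(\vec a)$ holds in $J$. A match in $J$ of a disjunct of $\psi(\vec a)$ uses at most $k$ values and would be mapped to a match in $I$. Hence $J$ is a finite model of $\Sigma$ that violates $\sigma$.
\end{proof}

Since $\Sigma^*$ is normal, Theorem~\ref{thm:unr} describes its consequences in $\K$. This gives an axiomatization. By \cite{HKL16}, a rule with unboundedly many premises is needed already for keys and UIAs.

\begin{corollary}
The balance rule and the following rules are sound and complete for finite implication in $\K$, where $K,X,Y\subseteq R$.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item Infer $A\subseteq A$, $R\to R$ and $\pa{A}$.
\item From $A\subseteq B$ and $B\subseteq C$ infer $A\subseteq C$.
\item From $K\to R$ and $A\ind A$ for all $A\in K\setminus X$ infer $X\to R$.
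\item From $\pa{X}$ and $A\ind A$ for all $A\in Y\setminus X$ infer $\pa{Y}$.
\end{enumerate}
\end{corollary}

The result transfers to random variables. For a finitely supported distribution on tuples over $R$, read $\pa{X}$ as mutual stochastic independence, and evaluate keys and CAs on the support.

\begin{corollary}
For keys, CAs and PAs over one relation schema, implication over finitely supported distributions coincides with finite implication over relations.
\end{corollary}
\begin{proof}
If a distribution satisfies $\Sigma$, then the entropies $w(A)=H(A)$ and $\rho(R)=H(R)$ solve $L(\Sigma)$, and equality in an inequality yields its converse. So the distribution satisfies $\Sigma^*$ and all that follows by rules (1), (3) and (4). By Lemma~\ref{lem:code}, the uniform distribution on $C_R$ satisfies $\Sigma$ and violates every key, CA and PA that is not derivable.
\end{proof}

\section{Complexity Results}\label{sec:comp}

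The models of Section~\ref{sec:fin} are very large, but the algorithms never construct them.

\begin{theorem}\label{thm:ptime}
Given $\Sigma\subseteq\K$ and an FD, UIND, IA or PA $\sigma$, both $\Sigma\models\sigma$ and $\Sigma\fmodels\sigma$ can be decided in polynomial time.
\end{theorem}
\begin{proof}
For unrestricted implication, make $\Sigma$ normal and apply Theorem~\ref{thm:unr}. An inequality $\alpha\le\beta$ of the homogeneous system $L(\Sigma)$ is tight iff $L(\Sigma)$ together with $\alpha+1\le\beta$ is infeasible. So $\Sigma^*$ is computable in polynomial time \cite{Khachiyan}. Now apply Theorems~\ref{thm:main} and~\ref{thm:unr}.
\end{proof}

The linear programs that arise have no special form.

\begin{theorem}\label{thm:lp}
Given a system $M\vec x=\vec b$, $\vec x\ge0$, with integer coefficients, one can construct in polynomial time a set $\Sigma$ of keys, UINDs and UIAs and a CA $\sigma$ such that the system has a real solution iff $\Sigma\not\fmodels\sigma$. The relation schemata have at most three attributes, and $|\Sigma|$ is linear in the bit length of the system.
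\end{theorem}
\begin{proof}
The system is feasible iff $M\vec x=x_0\vec b$ has a non-negative solution with $x_0>0$. Move the negative terms of each equation to the other side, and evaluate both sides by doubling and adding. With linearly many auxiliary unknowns, all equations take the forms $x_i+x_j=x_k$, $x_i=x_j$ and $x_i=0$.

Take a relation schema $\{V_i\}$ for each unknown. Express $x_i=x_j$ by two UINDs and $x_i=0$ by $V_i\ind V_i$. For $x_i+x_j=x_k$, take a new schema $R=\{A,B,C\}$ with $A\ind B$, $AB\to R$ and $C\to R$, and equate its columns with $V_i,V_j,V_k$ by UINDs. The solutions of $L(\Sigma)$ correspond to the non-negative solutions of the equations through $w(V_i)=x_i$. By Theorems~\ref{thm:main} and~\ref{thm:unr}, $\Sigma\fmodels V_0\ind V_0$ iff $0\le w(V_0)$ is tight.
\end{proof}

Next we turn to queries.

\begin{theorem}\label{thm:np}
Given $\Sigma\subseteq\K$ and a conjunctive containment statement $\sigma$, deciding $\Sigma\fmodels\sigma$ is NP-complete. This applies in particular to containment and open-world answering of conjunctive queries over finite databases.
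\end{theorem}
\begin{proof}
Hardness holds without dependencies \cite{CM}. For membership, compute $\Sigma^*$, and let $\sigma$ be $\forall\vec x(\varphi\to\psi)$. Regard the atoms of $\varphi$ as tuples, and add a tuple of fresh values to each relation. Identify values as long as a key, a CA or a UIND within $Z$ is violated. In polynomial time this gives a seed $D$ for $\Sigma^*$ and an image $\vec a$ of $\vec x$. Every match of $\varphi$ in a model of $\Sigma^*$ factors through a homomorphism from $D$. If $\vec a$ violates an inequality of $\varphi$, then $\sigma$ is implied. Otherwise, by Theorem~\ref{thm:main} and Lemma~\ref{lem:chase}, $\Sigma\fmodels\sigma$ iff $\psi(\vec a)$ holds in $I=D^\infty$.

Let the home of a value created by the chase be the column of its creation. Then $I$ is sorted. It contains no knot: in a finite non-empty $S\subseteq I\setminus D$, the tuple $t$ added last has all its fresh values at loose positions, so $T_S(t)$ is independent. With Lemma~\ref{lem:peel} it follows that $\psi(\vec a)$ holds in $I$ iff one of its disjuncts has a match in a sorted set $S$ that contains no knot and has at most as many tuples as the disjunct has atoms.

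Guess $S$, its homes and the match. The last claim of Lemma~\ref{lem:chase} allows us to check sortedness. To exclude knots, start with $S\setminus D$ and repeatedly delete a tuple $t$ whose set $T(t)$, computed in the current set, is independent. These sets can only shrink during the process. So no tuple of a knot is ever deleted, and a non-empty remainder is a knot.
\end{proof}

Finally we mark the limits of the class. Call a matroid on $E$ with rank function $\rk$ \emph{almost affine} if there are a finite set $F$ with $|F|\ge2$ and a relation $r\subseteq F^E$ with $|r[X]|=|F|^{\rk(X)}$ for all $X\subseteq E$. These are exactly the entropic matroids \cite{Matus,SA}. K\"uhne and Yashfe proved that it is undecidable whether a given matroid is entropic \cite[Theorem~1.2]{KY}; see \cite{Li} for related results. The following is a direct consequence.

\begin{theorem}\label{thm:undec}
Finite implication of a CA is undecidable for sets that consist of one key, UINDs and IAs. It is also undecidable for sets that consist of one key, UINDs, UIAs and UFDs.
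\end{theorem}
\begin{proof}
Loops correspond to constant columns, so we may assume that the matroid is loopless and non-empty. Use $E$ as the only relation schema. Let $\Sigma$ contain all UINDs, the key $K\to E$ for one basis $K$, and $X\ind Y$ for all disjoint $X,Y$ with $\rk(X\cup Y)=\rk(X)+\rk(Y)$. A relation as in the definition above satisfies $\Sigma$ and has no constant column.

Conversely, let $r$ be a finite model of $\Sigma$ whose common column has $d\ge2$ values. By induction, the IAs give $|r[X]|=d^{|X|}$ whenever $\rk(X)=|X|$. Hence $|r[X]|\ge d^{\rk(X)}$ for all $X$, and the key gives $|r|=d^{\rk(E)}$. For any $X$, choose $Y$ disjoint from $X$ with $\rk(X\cup Y)=\rk(E)=\rk(X)+|Y|$. Then $|r[X]|\cdot d^{|Y|}\le|r|$, so $|r[X]|=d^{\rk(X)}$. Thus, for any $A\in E$, the matroid is almost affine iff $\Sigma\not\fmodels A\ind A$.

For the second claim, replace each $X\ind Y$ by $P\ind P'$ with fresh attributes $P$ and $P'$. Add $P\to A$ for $A\in X$ and $P'\to B$ for $B\in Y$, and declare $K$ a key of the enlarged schema. The new dependencies imply the old ones. A model of the old ones extends to a model of the new ones by $t(P)=t[X]$ and $t(P')=t[Y]$.
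\end{proof}

Finite counterexamples can be enumerated, so neither of these classes has a recursively enumerable sound and complete system of rules.

\section{Conclusion and Outlook}\label{sec:concl}

For keys, unary inclusion dependencies and mutual independence of single attributes, the effect of finiteness on dependencies and conjunctive queries is determined by the tight inequalities of one linear system. These can be found in polynomial time, once per schema and independently of data and queries. Afterwards the ordinary chase is complete for finite databases. Adding unary functional dependencies or arbitrary independence atoms destroys decidability.

Several questions remain. Each application of Lemma~\ref{lem:untie} can enlarge the model at least exponentially, so our proof gives no elementary bound on the size of counterexamples to query containment. It would be interesting to know whether such a bound exists. Theorem~\ref{thm:lp} uses many relation schemata, and a single relation may admit a purely combinatorial algorithm. Finally, keys with arbitrary inclusion dependencies have undecidable finite query answering \cite{Rosati11}. It is open which restricted forms of composite foreign keys can be added to our class.

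\end{document}
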